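\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\F}{\mathcal F_L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Gradient Norm Minimization\\ by Restarting Nesterov's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast Nesterov's accelerated gradient method reduces the gradient of a smooth convex function. After $N$ iterations, its smallest squared gradient norm has worst-case order $N^{-3}$. We show that resetting the momentum fewer than $2\log_2N$ times, at predetermined iterations, gives the optimal order $N^{-4}$ at the last iterate. No other change to the method is needed. With $m$ predetermined restarts, the best attainable order is $\max\{e^{-\Theta(m)}N^{-3},N^{-4}\}$. We also construct a function on which the optimal order requires $\Omega(\log N)$ restarts even if their times are chosen in hindsight. Finally, when the number of iterations is unknown, $\Theta(\log^2N)$ predetermined restarts are necessary and sufficient.
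\end{abstract}

\section{Introduction}

First-order methods for smooth convex minimization are usually ranked by their objective residual, for which Nesterov's accelerated gradient method (NAG) has the optimal rate $\mathcal O(1/k^2)$ \citep{N83}. The residual cannot be observed during a run, so stopping rules often use the gradient norm instead. A method that is optimal for the first criterion need not be optimal for the second.

Using a variational derivation of high-resolution ODEs, \citet[Theorem~3.1]{MZY} showed that NAG with step-size $0<s\le 1/L$ satisfies
\begin{equation}\label{eq:source}
\min_{0\le i<k}\|\nabla f(x_i)\|^2\le\frac{12\|x_0-x^*\|^2}{s^2k^3},
\qquad f(x_k)-f^*\le\frac{2\|x_0-x^*\|^2}{sk(k+2)}.
\end{equation}
They asked whether NAG can reach the order $k^{-4}$ of the oracle lower bound for the squared gradient norm \citep{Nem92}. For an uninterrupted run with the classical momentum sequence, the answer is negative: \citet{Du} proved that the inverse cubic bound of \citet{KF18} is exact. The known methods of order $k^{-4}$ either use different coefficients \citep{KF21,NGGD,KRD} or solve a sequence of regularized problems \citep{LOZ}.

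Our main result is that NAG reaches the order $k^{-4}$ with its own coefficients, on the original objective, if it is restarted a logarithmic number of times. The epochs between restarts shrink geometrically. Analyzing each epoch separately risks a constant loss per epoch, which would add up to a power of $k$. We avoid this loss through one Lyapunov function that covers all epochs after the first. The result is stated in Section~\ref{sec:upper}.

The remaining sections show that this use of restarts is optimal. In Section~\ref{sec:lower}, we determine how the rate depends on the number of restarts, and we prove that logarithmically many are needed under any restart rule. In Section~\ref{sec:anytime}, we give one infinite schedule that improves the first rate in \eqref{eq:source} to $\mathcal O(k^{-4})$ for every $k$ and retains the order of the second. Section~\ref{sec:num} compares the bounds numerically.

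\paragraph{Setting and notation.}
We minimize a function $f:\mathbb R^n\to\mathbb R$ from the class $\F$ of convex functions with $L$-Lipschitz gradient in the Euclidean norm. We assume that $f$ has a minimizer $x^*$, and write $f^*=f(x^*)$ and $R=\|x_0-x^*\|$. The step-size always satisfies $0<s\le1/L$. Worst cases are taken over all dimensions $n$.

\paragraph{The NAG Algorithm with Restarts.}
A \emph{schedule} is a set $\mathcal T$ of positive integers, called restart times. The \emph{age} of an index $k\ge1$ is $a_k=k-\max\{t\in\mathcal T\cup\{0\}:t<k\}$. Starting from $y_0=x_0$, the method is
\begin{equation}\label{eq:nag}\tag{NAG}
\begin{aligned}
y_{k+1}&=x_k-s\nabla f(x_k),\\
x_{k+1}&=y_{k+1}+\beta_{k+1}(y_{k+1}-y_k),\qquad \beta_k=\frac{a_k-1}{a_k+2}.
\end{aligned}
\end{equation}
The empty schedule gives the usual momentum $\beta_{k+1}=k/(k+3)$. A restart at time $t$ begins a new run from $x_t$. Restarting from $y_{t+1}$ instead is the same as restarting at both $t$ and $t+1$, so that convention changes the counts below by a factor of at most two.

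Given a horizon $N$, the $m$ restarts before $N$ divide $\{1,\dots,N\}$ into $m+1$ \emph{epochs}, each beginning with an index of age one. We denote their lengths by $T_0,\dots,T_m$.

\section{Gradient Norm Minimization of Restarted NAG}\label{sec:upper}

The continuous-time model indicates which schedules should work. Within an epoch, consider $\ddot X+\frac3t\dot X+\nabla f(X)=0$, where $t$ is the time since the last restart \citep{SBC}. On a linear function of unit slope, the speed is $t/4$ and an epoch of duration $T$ covers the distance $T^2/8$. Let $\tau$ be the distance that this reference motion has yet to cover before the whole run ends, so that $\dot\tau=-t/4$. With $Z$ the final point of the actual trajectory and $U=(X-Z)/\tau$, convexity gives
\[
\frac{d}{dt}\Big(\frac{f(X)-f(Z)}{\tau}-\frac12\|U\|^2+\frac\tau2\|\dot U\|^2\Big)
\le-\frac3t\Big(\tau-\frac{t^2}8\Big)\|\dot U\|^2 .
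\]
The right side is nonpositive if the squared length of each epoch is at most the sum of the squared lengths of the later ones. This calculation serves only as motivation. The next theorem is its discrete counterpart, and is proved in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
Let $f\in\F$ and $m\ge1$. Suppose that the epoch lengths satisfy
\begin{equation}\label{eq:adm}
T_i(T_i+1)\le\sum_{j=i+1}^mT_j(T_j+7)\qquad\text{for }1\le i<m.
\end{equation}
Then the iterates of \eqref{eq:nag} in the last epoch satisfy
\begin{equation}\label{eq:general}
\sum_{k=N-T_m+1}^{N}\|\nabla f(x_k)\|^2\le
\frac{T_m(T_m+7)}{\sum_{i=1}^mT_i(T_i+7)}\cdot\frac{4R^2}{s^2(T_0+2)^2}.
\end{equation}
\end{theorem}

Condition \eqref{eq:adm} lets the epochs shrink by a factor $\sqrt2$. For $N\ge7$, put $m_N=2+\lfloor2\log_2(N/7)\rfloor$, which is less than $2\log_2N$. For $2\le m\le m_N$, define
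\begin{equation}\label{eq:schedule}
T_i=\Big\lfloor\frac N7\,2^{-(i-1)/2}\Big\rfloor\quad(1\le i<m),\qquad
T_m=T_{m-1},\qquad T_0=N-\sum_{i=1}^mT_i .
\end{equation}
This choice gives our main result (proof in Appendix~\ref{app:main}).

\begin{theorem}\label{thm:main}
Let $f\in\F$, and run \eqref{eq:nag} with the epochs \eqref{eq:schedule}. If $m=m_N$, then
\begin{equation}\label{eq:main}
\|\nabla f(x_N)\|^2\le\frac{56^2R^2}{s^2N^4}
\qquad\text{and}\qquad f(x_N)-f^*\le\frac{8R^2}{sN^2}.
\end{equation}
For every $2\le m\le m_N$, the same bound on $f(x_N)-f^*$ holds, together with
\[
\min_{0\le k\le N}\|\nabla f(x_k)\|^2\le\frac{896R^2}{2^{m/2}s^2N^3}
\qquad\text{and}\qquad
\|\nabla f(x_N)\|^2\le\frac{256R^2}{2^{m}s^2N^2}.
\]
\end{theorem}

\begin{remark}[Comparison with state of the art]
To our knowledge, the best previous worst-case order for NAG on $\F$, with or without restarts, was $N^{-3}$ \citep{N12,KF18,MZY,Du}. The bound \eqref{eq:main} gains a factor of order $N$, and no first-order method has a better order. The order $N^{-4}$ is already known for other algorithms, with smaller constants. For example, the method of \citet{KRD} has a constant of about $47.3$. What is new here is that restarts alone attain this order, and that the number of restarts they need can be determined.
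\end{remark}

\section{Lower Bounds on the Number of Restarts}\label{sec:lower}

A restart removes the velocity of the iterates. Our hard functions convert this velocity into height on a steep slope shortly before the restart, so that the next epoch regains it.

\subsection{Predetermined Schedules}

First suppose that the function may depend on the schedule. The following theorem is proved in Appendix~\ref{app:fixed}.

\begin{theorem}\label{thm:fixed}
Fix $N\ge1$ and a schedule with at most $m$ restarts before $N$. Put $\Gamma_m=(m+2)\,36^m(sL)^{-2m-4}$. Each of the following inequalities holds for some $f\in\F$ and $x_0\ne x^*$:
\begin{align}
\|\nabla f(x_N)\|^2&\ge\frac{R^2}{\Gamma_ms^2(N+4)^2},\label{eq:lowlast}\\
\min_{0\le k\le N}\|\nabla f(x_k)\|^2&\ge\frac{3R^2}{\Gamma_ms^2(N+5)^3},\label{eq:lowbest}\\
\min_{0\le k\le N}\|\nabla f(x_k)\|^2&\ge\frac{64L^2R^2}{(N+4)^4}.\label{eq:lowlin}
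\end{align}
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:fixed} describe the whole transition from \eqref{eq:source} to the optimal order. Take $s=1/L$. Let $\mathcal G^{\rm best}_{N,m}$ be the worst-case value of $\min_{k\le N}\|\nabla f(x_k)\|^2/(LR)^2$, minimized over schedules with at most $m$ restarts. Define $\mathcal G^{\rm last}_{N,m}$ in the same way from $\|\nabla f(x_N)\|^2$.

\begin{corollary}\label{cor:trade}
There are absolute constants $c,C>0$ such that, for all $N\ge7$ and $m\ge0$,
\begin{align*}
c\max\{37^{-m}N^{-3},N^{-4}\}&\le\mathcal G^{\rm best}_{N,m}\le C\max\{2^{-m/2}N^{-3},N^{-4}\},\\
c\max\{37^{-m}N^{-2},N^{-4}\}&\le\mathcal G^{\rm last}_{N,m}\le C\max\{2^{-m}N^{-2},N^{-4}\}.
\end{align*}
\end{corollary}

\subsection{Arbitrary Restart Rules}

In practice, restarts are often triggered by tests on the iterates, and Theorem~\ref{thm:fixed} does not cover such rules. The next result provides one function that is hard for all schedules at once. Its proof is in Appendix~\ref{app:all}.

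\begin{theorem}\label{thm:all}
Let $N\ge1$, $m\ge0$ and $J=\lfloor\log_2N\rfloor$. There exist $f\in\F$ and $x_0\neq x^*$ such that, for \emph{every} schedule with at most $m$ restarts before $N$,
\[
\min_{0\le k\le N}\|\nabla f(x_k)\|^2\ge
\Big(\frac{(sL)^5}{10^9}\Big)^{m+1}\binom{J+m+1}{m}^{-1}\frac{R^2}{s^2N^3}.
\]
\end{theorem}

\begin{remark}[Adaptive and randomized restarts]
Any run of a restart rule produces a schedule. The theorem therefore applies to adaptive rules, randomized rules, and rules that know $f$. Fix $sL$. With a bounded number of restarts, no rule improves on $N^{-3}$ by more than a power of $\log N$. Moreover, the binomial theorem gives $\binom{J+m+1}{m}\xi^{J+1}(1-\xi)^m\le1$ for $0<\xi<1$. Taking $\xi=2^{-1/2}$ bounds the binomial coefficient by $4^m\sqrt{2N}$. The lower bound is then at least $c^{m+1}N^{-7/2}R^2/s^2$ for some $c=c(sL)>0$. Hence the order $N^{-4}$ requires $m=\Omega(\log N)$, which matches Theorem~\ref{thm:main}.
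\end{remark}

\section{Anytime Extensions}\label{sec:anytime}

The schedule \eqref{eq:schedule} depends on $N$, whereas \eqref{eq:source} holds for all $k$ along one run. The standard doubling device removes this dependence. We run consecutive \emph{rounds} of lengths $N=8,16,32,\dots$. Each round uses \eqref{eq:schedule} with $m=m_N$ and ends with one more restart. The following theorem is proved in Appendix~\ref{app:anytime}.

\begin{theorem}\label{thm:anytime}
This infinite schedule has at most $(\log_2k)^2$ restarts before iteration $k$. For all $f\in\F$ and $k\ge1$, it gives
\begin{equation}\label{eq:anytime}
\min_{0\le i\le k}\|\nabla f(x_i)\|^2\le\frac{896^2R^2}{s^2k^4}
\qquad\text{and}\qquad f(x_k)-f^*\le\frac{128R^2}{sk^2}.
\end{equation}
For fixed $f$ and $x_0$, the two left sides are $o(k^{-4})$ and $o(k^{-2})$, respectively. Conversely, for fixed $s$ and $L$, any schedule that guarantees the first bound in \eqref{eq:anytime}, with some constant in place of $896^2$, has $\Omega(\log^2k)$ restarts before iteration $k$.
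\end{theorem}

\begin{remark}[Limitations]
We have not optimized the constants, and the bases of the exponentials in Corollary~\ref{cor:trade} do not match. The functions in \eqref{eq:lowbest} and Theorem~\ref{thm:all} have dimension growing with $N$. The bound $\Omega(\log^2k)$ is proved only for predetermined schedules.
\end{remark}

\section{Numerical Comparison}\label{sec:num}

Table~\ref{tab} evaluates the gradient bounds in \eqref{eq:source} and \eqref{eq:main}. Its entries are guarantees, not experimental measurements. The restarted bound is the smaller one for $N\ge262$. For $N=1000$, the epochs \eqref{eq:schedule} have lengths
\[
521,\ 142,\ 101,\ 71,\ 50,\ 35,\ 25,\ 17,\ 12,\ 8,\ 6,\ 4,\ 3,\ 2,\ 1,\ 1,\ 1 .
\]

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
$N$ & Restarts $m_N$ & $12/N^3$ & $56^2/N^4$\\
\midrule
$10^3$ & 16 & $1.2\times10^{-8}$ & $3.136\times10^{-9}$\\
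$10^4$ & 22 & $1.2\times10^{-11}$ & $3.136\times10^{-13}$\\
$10^5$ & 29 & $1.2\times10^{-14}$ & $3.136\times10^{-17}$\\
\bottomrule
\end{tabular}
\caption{Bounds on the squared gradient norm, in units of $R^2/s^2$.}\label{tab}
\end{table}

\section{Related Work}

\citet{N12} obtained the order $N^{-3}$ by following an accelerated phase with gradient descent, which amounts to restarting at every step of the second phase. For uninterrupted NAG, this order was observed numerically by \citet{THG}, proved by \citet{KF18}, and shown to be exact by \citet{Du}. High-resolution ODEs lead to the same order \citep{SDJS,MZY} and to an $o(k^{-3})$ refinement for each fixed function \citep{CSY}.

The optimal order follows by running OGM-G \citep{KF21} after an accelerated phase, as noted by \citet{NGGD}. Our first epoch plays the same role as that phase. \citet{KRD} improved the constant, and \citet{GJP} proved their method optimal among fixed-step methods. \citet{LOZ} reach the optimal order by accumulating regularization terms over stages of decreasing length. \citet{VG} study unknown horizons, and use doubling to obtain best-iterate guarantees. Restarts have mainly been used to exploit strong convexity or growth conditions \citep{OC,SBC,RA}, neither of which is assumed here.

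Our proofs draw on two lines of work. Potential functions that refer to the final iterate were used for gradient norm minimization by \citet{LPR} and \citet{DW}, and rescaled coordinates centered at the final point appear in \citet{SRR}. For lower bounds, \citet{JCY} introduced chains of one-sided Huber functions of adjacent coordinate differences, activated one after another, to study step-size schedules for gradient descent. Related chains and Moreau envelopes are used by \citet{MC} and \citet{MZ}. Our Lemma~\ref{lem:chain} is a construction of this type. Its placement relative to the restarts, and the construction of one function for all schedules, are specific to this paper.

\section{Conclusion}

Restarts improve the squared gradient norm guarantee of NAG from order $N^{-3}$ to the optimal order $N^{-4}$. A known horizon calls for $\Theta(\log N)$ restarts, however they are chosen. An unknown horizon calls for $\Theta(\log^2N)$ predetermined restarts. It remains open to find the exact exponential base in Corollary~\ref{cor:trade}, to decide whether the binomial factor in Theorem~\ref{thm:all} is needed, and to extend Theorem~\ref{thm:general} to composite objectives.

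\appendix
\section{Appendix}

\subsection{Preliminaries}

Replacing $f$ by $sf$, we assume throughout that $s=1$. The smoothness constant becomes $1/\nu$, where $\nu=1/(sL)\ge1$ in the original units. Define
\[
g_k=\nabla f(x_k),\qquad z_k=y_{k+1}=x_k-g_k,\qquad d_k=z_{k-1}-z_k,\qquad
h_k=f(x_k)-f^*-\tfrac12\|g_k\|^2,
\]
with $z_{-1}=x_0$. For the minimizer, put $x_*=z_*=x^*$, $g_*=0$ and $h_*=0$. A convex $1$-smooth function satisfies $f(x_i)\ge f(x_j)+\ip{g_j}{x_i-x_j}+\frac12\|g_i-g_j\|^2$ \citep[Theorem~2.1.5]{N04}. In our notation this reads
\begin{equation}\label{eq:cvx}
h_i\ge h_j+\ip{g_j}{z_i-z_j},\qquad i,j\in\{*,0,1,\dots\}.
\end{equation}
Taking $j=*$ shows that $h_i\ge0$. Put $\beta_0=0$, $\lambda_0=1$, and $\lambda_k=(a_k+3)/4$ for $k\ge1$. Then
\begin{equation}\label{eq:rec}
d_k=\beta_kd_{k-1}+g_k,\qquad\lambda_k=\beta_k\lambda_{k-1}+1 .
\end{equation}
Here and below, terms with a zero coefficient are omitted. The sum of $\lambda_k$ over an epoch of length $T$ is $T(T+7)/8$.

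The next two estimates are standard. We include their proofs to fix the constants for our indexing.

\begin{lemma}\label{lem:run}
If there is no restart before $T$, then $\|x_k-x^*\|\le R$ for $k\le T$, and
\[
2(T+2)^2h_T+\sum_{k=0}^T(k+2)^2\|g_k\|^2\le4R^2 .
\]
\end{lemma}
\begin{proof}
Let $\theta_k=(k+2)/2$, $v_{-1}=x_0$ and $v_k=z_k-(\theta_k-1)d_k$. Since $\theta_k\beta_k=\theta_{k-1}-1$ for $1\le k\le T$, \eqref{eq:rec} gives $v_{k-1}-v_k=\theta_kg_k$. This also holds for $k=0$. By \eqref{eq:cvx}, $\theta_kh_k-(\theta_k-1)h_{k-1}\le\ip{g_k}{v_k-x^*}$. Multiplying by $\theta_k$ yields
\[
\theta_k^2h_k-\theta_k(\theta_k-1)h_{k-1}\le
\tfrac12\|v_{k-1}-x^*\|^2-\tfrac12\|v_k-x^*\|^2-\tfrac12\theta_k^2\|g_k\|^2 .
\]
We sum these inequalities, using $\theta_0=1$, $\theta_k(\theta_k-1)\le\theta_{k-1}^2$ and $h_k\ge0$. This proves the displayed claim and shows that $\|v_k-x^*\|\le R$ for $k\le T$. Finally,
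\[
z_k=(1-\theta_k^{-1})z_{k-1}+\theta_k^{-1}v_k,\qquad
x_k=(1-\theta_k^{-1})z_{k-1}+\theta_k^{-1}v_{k-1},
\]
so $z_k$ and $x_k$ stay in the same ball by induction.
\end{proof}

\begin{lemma}\label{lem:energy}
If $t$ is a restart time and $l>t$, then
\[
2(h_t-h_l)\ge\sum_{k=t+1}^l\|g_k\|^2+\sum_{k=t+1}^{l-1}(1-\beta_{k+1}^2)\|d_k\|^2+\|d_l\|^2 .
\]
In particular, $f(x_l)-f^*\le h_t$.
\end{lemma}
\begin{proof}
By \eqref{eq:cvx} and \eqref{eq:rec}, $2(h_{k-1}-h_k)\ge2\ip{g_k}{d_k}=\|g_k\|^2+\|d_k\|^2-\beta_k^2\|d_{k-1}\|^2$. Sum over $t<k\le l$ and use $\beta_{t+1}=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $K=T_0$ and $M=N-T_m$ be the first and last restart times. For $k<N$, define
\[
\tau_k=\sum_{j=k+1}^N\lambda_j,\qquad u_k=\frac{z_k-z_N}{\tau_k},\qquad
\varepsilon(k)=\frac{h_k-h_N}{\tau_k}-\frac12\|u_k\|^2 .
\]
We first show that $\varepsilon(M)\le\varepsilon(K)$, and then bound $\varepsilon(M)$ from below.

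\paragraph{One iteration.}
Let $K<k\le M$ and $\delta_k=u_{k-1}-u_k$. Two applications of \eqref{eq:cvx} with $j=k$ give
\begin{align*}
\frac{h_{k-1}-h_N}{\tau_{k-1}}-\frac{h_k-h_N}{\tau_k}
&=\frac{h_{k-1}-h_k}{\tau_{k-1}}+\Big(\frac1{\tau_k}-\frac1{\tau_{k-1}}\Big)(h_N-h_k)\\
&\ge\Big\langle g_k,\frac{z_{k-1}-z_k}{\tau_{k-1}}+\Big(\frac1{\tau_k}-\frac1{\tau_{k-1}}\Big)(z_N-z_k)\Big\rangle
=\ip{g_k}{\delta_k}.
\end{align*}
Hence $\varepsilon(k-1)-\varepsilon(k)\ge\ip{g_k-u_{k-1}}{\delta_k}+\frac12\|\delta_k\|^2$. Next,
\[
d_k=\tau_{k-1}u_{k-1}-\tau_ku_k=\lambda_ku_{k-1}+\tau_k\delta_k=\lambda_ku_k+\tau_{k-1}\delta_k .
\]
In $g_k=d_k-\beta_kd_{k-1}$, use the middle expression for $d_k$ and the last one for $d_{k-1}$. Since $\lambda_k-\beta_k\lambda_{k-1}=1$, we obtain $g_k=u_{k-1}+\tau_k\delta_k-\beta_k\tau_{k-2}\delta_{k-1}$. Therefore
\begin{equation}\label{eq:step}
\varepsilon(k-1)-\varepsilon(k)\ge\big(\tau_k+\tfrac12\big)\|\delta_k\|^2-\beta_k\tau_{k-2}\ip{\delta_{k-1}}{\delta_k}.
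\end{equation}

\paragraph{Summation over the epochs.}
Sum \eqref{eq:step}, using $2\ip{\delta_{k-1}}{\delta_k}\le\|\delta_{k-1}\|^2+\|\delta_k\|^2$ and $\beta_{K+1}=\beta_{M+1}=0$. This gives
\[
\varepsilon(K)-\varepsilon(M)\ge\frac12\sum_{k=K+1}^M\gamma_k\|\delta_k\|^2,\qquad
\gamma_k=2\tau_k+1-\beta_k\tau_{k-2}-\beta_{k+1}\tau_{k-1}.
\]
Fix $k$ in this range and write $a=a_k$. Both $\beta_k$ and $\beta_{k+1}$ are at most $a/(a+3)$, so
\begin{align*}
\beta_k\tau_{k-2}&=\beta_k\tau_k+\beta_k\lambda_k+(\lambda_k-1)\le\Big(1-\frac3{a+2}\Big)\tau_k+\frac{2a-1}4,\\
\beta_{k+1}\tau_{k-1}&=\beta_{k+1}(\tau_k+\lambda_k)\le\Big(1-\frac3{a+3}\Big)\tau_k+\frac a4 .
\end{align*}
The index $k$ lies in an epoch $i$ with $1\le i<m$. By \eqref{eq:adm},
\[
8\tau_k\ge\sum_{j>i}T_j(T_j+7)\ge T_i(T_i+1)\ge a(a+1).
\]
Since $\frac1{a+2}+\frac1{a+3}\ge\frac4{2a+5}$, it follows that
\[
\gamma_k\ge\frac{12}{2a+5}\cdot\frac{a(a+1)}8-\frac{3a-5}4=\frac{a+25}{4(2a+5)}>0 .
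\]
Thus $\varepsilon(M)\le\varepsilon(K)\le h_K/\tau_K$.

\paragraph{The last epoch.}
Write $T=T_m$. Put $\omega_a=1-a^2/(a+3)^2$ for $1\le a<T$, and $\omega_T=1$. We claim that
\[
\sum_{a=1}^T\frac1{\omega_a}\le\sum_{a=1}^T\frac{a+3}4=\tau_M .
\]
For $T=1$ this is an equality. For $T\ge2$, the first and last terms on the left add up to $\frac{16}{15}+1$, while those on the right add up to at least $1+\frac54$. For $2\le a<T$, we have $1/\omega_a=(a+3)^2/(6a+9)\le(a+3)/4$. This proves the claim.

By Cauchy--Schwarz, $\|z_M-z_N\|^2\le\tau_M\sum_{a=1}^T\omega_a\|d_{M+a}\|^2$. Lemma~\ref{lem:energy} now gives
\[
2\tau_M\,\varepsilon(M)=2(h_M-h_N)-\frac{\|z_M-z_N\|^2}{\tau_M}\ge\sum_{k=M+1}^N\|g_k\|^2 .
\]
So the sum on the right is at most $2h_K\tau_M/\tau_K$. Lemma~\ref{lem:run} gives $h_K\le2R^2/(T_0+2)^2$, and \eqref{eq:general} follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

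Let $r_i=\frac N72^{-(i-1)/2}$ for $1\le i<m$, and $r_m=r_{m-1}$. Then $T_i=\lfloor r_i\rfloor$, and $m\le m_N$ ensures that $T_i\ge1$. Consequently
\[
T_i(T_i+1)\le r_i^2+r_i\le(T_i+1)(T_i+2)\le T_i(T_i+7).
\]
For $1\le i<m$, we have $r_i^2=\sum_{j>i}r_j^2$, and hence $r_i\le\sum_{j>i}r_j$. These relations imply \eqref{eq:adm}. They also give $\sum_{i\ge1}T_i(T_i+7)\ge2r_1^2=2N^2/49$.

Since $r_m\le r_{m-1}\sum_{j\ge1}2^{-j/2}$, we have $\sum_{i\ge1}r_i\le(2+\sqrt2)N/7<N/2$. Thus $T_0>N/2$. Using $T_m+7\le8T_m$ in \eqref{eq:general}, we obtain
\[
\sum_{k=N-T_m+1}^N\|g_k\|^2\le\frac{3136\,T_m^2}{N^4}.
\]
The sum has $T_m$ terms, and $T_m\le\frac{2N}72^{-m/2}$. This gives both gradient bounds for general $m$. If $m=m_N$, then $r_m<\sqrt2$ and $T_m=1$, which gives the gradient bound in \eqref{eq:main}. Finally, Lemmas~\ref{lem:run} and~\ref{lem:energy} give
\begin{equation}\label{eq:value}
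f(x_l)-f^*\le h_{T_0}\le8R^2/N^2\qquad\text{for all }l>T_0,
\end{equation}
regardless of how the schedule continues after $N$. \qed

\subsection{A Family of Hard Functions}

Let $e_0,\dots,e_P$ be the standard basis of $\mathbb R^{P+1}$. Put $b_0=e_0$ and $b_p=e_p-e_{p-1}$ for $p\ge1$. Given slopes $\alpha_0,\dots,\alpha_P>0$ and thresholds $c_0<0$ and $c_1,\dots,c_P\ge0$, define
\begin{equation}\label{eq:chain}
\varphi(w)=\sum_{p=0}^P\alpha_p\max\{\ip{b_p}w-c_p,0\},\qquad
f(x)=\min_w\Big\{\varphi(w)+\frac{\|x-w\|^2}{2\nu}\Big\}.
\end{equation}
We call $f$ a \emph{chain}. As a Moreau envelope, it is convex and $1/\nu$-smooth, it has the same minimizers as $\varphi$, and $\nabla f(x)=g$ if and only if $g\in\partial\varphi(x-\nu g)$ \citep{Mor}. The nonnegative function $\varphi$ vanishes at $x^*=c_0(1,\dots,1)$. We always start at $x_0=0$, so
\begin{equation}\label{eq:radius}
R^2=(P+1)c_0^2 .
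\end{equation}

Fix a schedule, an index $k$, and \emph{switching times} $0=k_0<k_1<\dots<k_P\le k$. For $j<k_p$, put $\lambda^{(p)}_j=0$ and $D_p(j)=0$. For $j\ge k_p$, put
\[
\lambda_j^{(p)}=\beta_j\lambda_{j-1}^{(p)}+1,\qquad
D_p(j)=\alpha_p\Big(\nu-1+\sum_{i=k_p}^j\lambda_i^{(p)}\Big).
\]
Each $D_p$ is nondecreasing, and $\lambda_j^{(0)}=\lambda_j$. For $j\ge k_p$ we have $1\le\lambda_j^{(p)}\le j-k_p+1$, so
\begin{equation}\label{eq:Dbound}
0<D_p(j)\le\nu\alpha_p\sum_{i=k_p}^j\lambda_i^{(p)}\le\nu\alpha_p\frac{\ell(\ell+1)}2,\qquad\ell=j-k_p+1 .
\end{equation}
Since $\beta_j=0$ at the start of an epoch, we also have
\begin{equation}\label{eq:forget}
\lambda_j^{(p)}=\lambda_j\quad\text{throughout every epoch that starts after }k_p .
\end{equation}

\begin{lemma}\label{lem:chain}
Suppose that $c_0\le-D_0(k)$ and that
\begin{equation}\label{eq:active}
D_{p-1}(k_p-1)\le c_p\le D_{p-1}(j)-2D_p(j)\qquad\text{for }1\le p\le P,\quad k_p\le j\le k .
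\end{equation}
Then the iterates of \eqref{eq:nag} on \eqref{eq:chain} satisfy $\nabla f(x_j)=\sum_{p:\,k_p\le j}\alpha_pb_p$ for $0\le j\le k$. In particular, $\|\nabla f(x_k)\|\ge\alpha_P$.
\end{lemma}
\begin{proof}
Generate points $x_j$ by \eqref{eq:nag}, using the vectors $g_j=\sum_{p:\,k_p\le j}\alpha_pb_p$ in place of the gradients. It suffices to check that $g_j\in\partial\varphi(w_j)$ for $w_j=x_j-\nu g_j$. By \eqref{eq:rec}, $d_j=\sum_p\alpha_p\lambda^{(p)}_jb_p$, and so
\[
w_j=z_j-(\nu-1)g_j=-\sum_pD_p(j)b_p .
\]
Set $D_{P+1}=0$. Then $\ip{b_0}{w_j}=D_1(j)-D_0(j)\ge c_0$. For $p\ge1$,
\[
\ip{b_p}{w_j}=D_{p-1}(j)-2D_p(j)+D_{p+1}(j).
\]
If $j<k_p$, this equals $D_{p-1}(j)$, which is at most $c_p$. If $j\ge k_p$, it is at least $c_p$ by \eqref{eq:active}. Thus the $p$th term of $\varphi$ has the subgradient $0$ at $w_j$ when $j<k_p$, and the subgradient $\alpha_pb_p$ when $j\ge k_p$. The last claim holds because the last coordinate of $g_k$ is $\alpha_P$.
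\end{proof}

We combine chains through \emph{direct sums}, that is, sums of functions of disjoint blocks of variables. For any given schedule, \eqref{eq:nag} acts on each block separately. The smoothness constant is preserved, while the squared gradient norms and the values of $R^2$ add up.

\subsection{Proof of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:trade}}\label{app:fixed}

Since $a_j\le j$, we have
\begin{equation}\label{eq:D0}
D_0(k)\le\nu\alpha_0\Big(1+\frac{k(k+7)}8\Big)\le\nu\alpha_0\frac{(k+3)(k+4)}8 .
\end{equation}
Lemma~\ref{lem:chain} with $P=0$, $\alpha_0=1$ and $c_0=-D_0(k)$ therefore gives a function with
\begin{equation}\label{eq:linear}
\|g_0\|=\dots=\|g_k\|=1,\qquad R^2\le\nu^2(k+4)^4/64 .
\end{equation}
This proves \eqref{eq:lowlin}. The other two bounds follow from the next lemma. In normalized units, $\Gamma_m=(m+2)\nu^4(6\nu)^{2m}$, which increases with $m$.

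\begin{lemma}\label{lem:window}
Let $0\le K<k$, and suppose that at most $m$ restart times lie in the open interval $(K,k)$. Then there is a chain with
\[
\|\nabla f(x_k)\|\ge1\qquad\text{and}\qquad R^2\le\Gamma_m\frac{(k+3)^2(k+4)^2}{(k-K+3)^2}.
\]
\end{lemma}
\begin{proof}
We may assume that there are exactly $m$ such times. In this proof, $T_0,\dots,T_m$ denote the lengths of the epochs that meet $\{K+1,\dots,k\}$, with the last one cut off at $k$. Put $Q_i=\sum_{j>i}T_j$ for $-1\le i<m$. Then $Q_{-1}\ge k-K$ and $Q_{m-1}=T_m$.

Call an epoch $i<m$ \emph{long} if $T_i\ge5(Q_i+3)$. In each long epoch, place a switching time $k_p$ at the first of its last $Q_i$ indices, and put $\rho_p=2T_i/(5(Q_i+3))$. Place a final switching time at $k_P=k$, and put $\rho_P=(T_m+3)/4$. Then $P\le m+1$. We claim that
\begin{equation}\label{eq:ratio}
\sum_{l=k_p}^j\lambda_l\ge\rho_p\sum_{l=k_p}^j\lambda_l^{(p)}\qquad\text{for }1\le p\le P,\quad k_p\le j\le k .
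\end{equation}

For $p=P$ this is an equality. Let $p<P$, and write $T=T_i$ and $Q=Q_i$ for the corresponding epoch. Suppose first that the sums have $\ell\le Q$ terms. The sum on the left is at least $\ell(T-Q)/4\ge\ell T/5$, and the sum on the right is at most $\ell(Q+1)/2$. Hence \eqref{eq:ratio} holds.

Suppose next that the sums have more than $Q$ terms. Their first $Q$ terms contribute $Q(2T-Q+7)/8$ and at most $Q(Q+1)/2$, respectively. By \eqref{eq:forget}, the remaining terms contribute the same amount $X$ to both sums, and $X\le Q(Q+7)/8$. Since $\rho_p\ge1$, the difference of the two sides of \eqref{eq:ratio} is at least
\[
\frac{Q(2T-Q+7)}8+X-\rho_p\Big(\frac{Q(Q+1)}2+X\Big)
\ge\frac Q8\big(2T+14-\rho_p(5Q+11)\big)\ge0 .
\]
This proves \eqref{eq:ratio}.

Now choose
\[
\alpha_0=\frac{8\nu(6\nu)^m}{k-K+3},\qquad\alpha_p=\frac{\rho_p}{2\nu}\alpha_{p-1},\qquad
c_0=-D_0(k),\qquad c_p=D_{p-1}(k_p-1).
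\]
The epoch of $k_p$ starts after $k_{p-1}$. So \eqref{eq:forget} gives $D_{p-1}(j)-c_p=\alpha_{p-1}\sum_{l=k_p}^j\lambda_l$ for $j\ge k_p$. Together with \eqref{eq:ratio} and \eqref{eq:Dbound}, this verifies \eqref{eq:active}.

A long epoch $i$ contributes the factor $T_i/(5\nu(Q_i+3))$ to $\alpha_P/\alpha_0$. Any other epoch $i<m$ contributes the factor $1$. In both cases the factor is at least
\[
\frac{T_i+Q_i+3}{6\nu(Q_i+3)}=\frac{Q_{i-1}+3}{6\nu(Q_i+3)} .
\]
The product telescopes, and we obtain
\[
\alpha_P\ge\frac{\alpha_0}{(6\nu)^{m}}\cdot\frac{Q_{-1}+3}{T_m+3}\cdot\frac{T_m+3}{8\nu}\ge1 .
\]
Lemma~\ref{lem:chain} gives the gradient bound. The bound on $R^2$ follows from \eqref{eq:radius} and \eqref{eq:D0}.
\end{proof}

With $K=0$, the lemma gives a chain with $\|\nabla f(x_k)\|\ge1$ and $R^2\le\Gamma_m(k+4)^2$ for each $1\le k\le N$. By \eqref{eq:linear}, such a chain also exists for $k=0$. The chain for $k=N$ proves \eqref{eq:lowlast}. The direct sum of all $N+1$ chains proves \eqref{eq:lowbest}, since $\sum_{k=0}^N(k+4)^2\le(N+5)^3/3$.

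The lower bounds in Corollary~\ref{cor:trade} follow because $(m+2)(36/37)^m$ is bounded. For the upper bounds, use the empty schedule and Lemma~\ref{lem:run} when $m\le1$. When $m\ge2$, use Theorem~\ref{thm:main} with $\min\{m,m_N\}$ restarts. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

For each schedule and each $1\le k\le N$, we construct a chain with $\|\nabla f(x_k)\|\ge1$. We choose its parameters from a finite list that does not depend on the schedule, and then take the direct sum over the list.

\paragraph{Types and slopes.}
Let $t_1<\dots<t_{m'}$ be the restart times before $k$, where $m'\le m$, and let $t_0=0$. Let $\sigma_i$ be the power of two with $\sigma_i\le k-t_i<2\sigma_i$. We call the nonincreasing sequence $(\sigma_0,\dots,\sigma_{m'})$ the \emph{type}.

Let $i_1<\dots<i_{P-1}$ be the indices $i<m'$ with $\sigma_i\ge16\sigma_{i+1}$, and let $i_P=m'$. Define
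\[
A_p=\sigma_{i_p}\ \ (1\le p\le P),\qquad S_0=\sigma_0,\qquad S_p=\sigma_{i_p+1}\ \ (1\le p<P),\qquad S_P=1 .
\]
Each of the other $m'+1-P$ indices $i<m'$ has $\sigma_i/\sigma_{i+1}\le8$. Hence
\begin{equation}\label{eq:products}
\prod_{p=1}^P\frac{S_{p-1}}{A_p}\le8^{m+1-P},\qquad\prod_{p=1}^P\frac{S_{p-1}}{S_p}=\sigma_0 .
\end{equation}
Set
\[
\alpha_0=\frac{(168\nu)^{m+1}}{\sigma_0},\qquad c_0=-4\nu\alpha_0\sigma_0^2,\qquad
\Delta_p=\frac{\alpha_{p-1}A_p}8,\qquad\alpha_p=\frac{\Delta_p}{21\nu S_p}.
\]
For given $m$ and $\nu$, these numbers depend only on the type. By \eqref{eq:products}, $\alpha_P\ge1$. Since $k+1\le2\sigma_0$, \eqref{eq:Dbound} gives $c_0\le-D_0(k)$.

\paragraph{Thresholds.}
We choose $k_p$ and $c_p$ for $p=1,\dots,P$ in turn. The time $k_p$ will lie in the epoch that starts at $t_{i_p}+1$, and will satisfy
\begin{equation}\label{eq:near}
k-k_p+1\le6S_p .
\end{equation}
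This inequality also holds for $p=0$. Abbreviate $D=D_{p-1}$, $S=S_p$, $A=A_p$ and $\Delta=\Delta_p$.

Let $p<P$. Every index $j\in[k-6S,k-2S]$ lies in the required epoch, and has age at least $A-6S\ge A/2$. By \eqref{eq:forget},
\begin{equation}\label{eq:incr}
D(j)-D(j-1)=\alpha_{p-1}\lambda_j\ge\Delta\qquad\text{for }k-6S\le j\le k-2S .
\end{equation}
So the interval $[D(k-6S),D(k-5S))$ contains a positive integer multiple $c$ of $S\Delta$. Let $l$ be the index with $D(l-1)\le c<D(l)$. If $c\le D(l)-\Delta/2$, set $(k_p,c_p)=(l,c)$. Otherwise set $(k_p,c_p)=(l+1,c+\Delta/2)$. In both cases, \eqref{eq:incr} gives
\[
k-6S<k_p\le k-4S,\qquad D(k_p-1)\le c_p\le D(k_p)-\Delta/2 .
\]
Let $k_p\le j\le k$ and $\ell=j-k_p+1$, so that $\ell\le6S$. By \eqref{eq:incr} and \eqref{eq:Dbound},
\[
D(j)-c_p\ge\frac\Delta2+\Delta\min\{\ell-1,2S\}\ge\frac{\Delta\ell}3=7\nu S\alpha_p\ell\ge2D_p(j).
\]
This verifies \eqref{eq:active} for $p<P$.

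For $p=P$, take $k_P=k$. The age of $k$ is at least $A$, so $D(k)-D(k-1)\ge2\Delta$. Choose a positive integer multiple $c_P$ of $\Delta=S\Delta$ in $[D(k-1),D(k)-\Delta]$. Since $2D_P(k)=2\nu\alpha_P\le\Delta$, condition \eqref{eq:active} holds again. Lemma~\ref{lem:chain} now gives $\|\nabla f(x_k)\|\ge1$.

\paragraph{Counting.}
Each $c_p$ with $p\ge1$ equals $c$ or $c+\Delta_p/2$, where $c$ is a positive integer multiple of $S_p\Delta_p$. By \eqref{eq:Dbound} and \eqref{eq:near}, $c\le D_{p-1}(k)\le36\nu\alpha_{p-1}S_{p-1}^2$. Thus $c_p$ belongs to a set that depends only on the type and has at most $576\nu S_{p-1}^2/(A_pS_p)$ elements. By \eqref{eq:products}, each type gives rise to at most $(576\nu)^{m+1}\sigma_0$ distinct chains. By \eqref{eq:radius}, each of them has
\[
R^2\le16(m+2)\nu^2(168\nu)^{2m+2}\sigma_0^2 .
\]
A type with $\sigma_0=2^j$ is specified by a multiset of at most $m$ elements of $\{1,2,4,\dots,2^j\}$. There are $\binom{j+m+1}m$ such multisets, and $0\le j\le J$.

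Let $f$ be the direct sum of all the distinct chains obtained in this way. Since $\sum_{j=0}^J8^j\le\frac87N^3$, it satisfies
\[
R^2\le\frac{128}7(m+2)\nu^2\big(576\cdot168^2\nu^3\big)^{m+1}\binom{J+m+1}mN^3
\le\big(10^9\nu^5\big)^{m+1}\binom{J+m+1}mN^3,
\]
where we used $\frac{128}7(m+2)\le37^{m+1}$. For every schedule with at most $m$ restarts before $N$, and every $1\le k\le N$, some block of $\nabla f(x_k)$ has norm at least $1$. The chain built for $k=1$ has $\alpha_0\ge1$, so the same is true for $k=0$. \qed

\subsection{Proof of Theorem~\ref{thm:anytime}}\label{app:anytime}

\paragraph{Upper bounds.}
Applying Lemma~\ref{lem:run} to each epoch shows that $\|x_k-x^*\|\le R$ for all $k$. It also shows that the distance to any minimizer is nonincreasing along the restart times. For $k<8$, the bounds \eqref{eq:anytime} follow from $\|g_0\|\le R$ and $f(x_k)-f^*\le R^2/2$. The restart count holds in this range because the first restarts occur at times $6$, $7$ and $8$.

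Let $k\ge8$, and let $2^J$ be the length of the last round completed by time $k$. Then $2^{J+1}-8\le k<2^{J+2}-8$, so $k/4<2^J\le k$. A round of length $2^j$ has $m_{2^j}+1=2j-3$ restarts. The number of restarts before $k$ is therefore at most $\sum_{j=3}^{J+1}(2j-3)=J^2-1$.

Let $X_j$ be the starting point of the round of length $2^j$. Applying \eqref{eq:main} and \eqref{eq:value} from $X_J$ gives \eqref{eq:anytime} with $R$ replaced by $\|X_J-x^*\|\le R$, for every minimizer $x^*$. The sequence $(X_j)$ is bounded and $f(X_j)\to f^*$, so it has a cluster point $\bar x$ that minimizes $f$. As $\|X_j-\bar x\|$ is nonincreasing, it tends to zero. Taking $x^*=\bar x$ proves the two little-$o$ statements.

\paragraph{Lower bound.}
Suppose that a schedule guarantees $\min_{i\le k}\|g_i\|^2\le CR^2/k^4$ for all $k\ge1$ and all instances. Fix an integer $B\ge3$ with $B^4\ge C(4\nu^2+1)$. Let $K\ge2$, and let $m$ be the number of restart times in $(K,BK)$.

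Take the direct sum of the function in \eqref{eq:linear} for $k=2K$ and the chains of Lemma~\ref{lem:window} for $2K<k\le BK$. All its gradients up to time $BK$ have norm at least $1$. Since $2K+4\le4K$ and $k+4\le(B+2)K$, the assumed guarantee implies
\[
\frac{B^4K^4}C\le R^2\le4\nu^2K^4+\Gamma_mB(B+2)^4K^3 .
\]
Hence $\Gamma_m\ge K/(B(B+2)^4)$. It follows that $m\ge c_1\log K-c_2$, with constants $c_1>0$ and $c_2$ that depend only on $C$ and $\nu$. Summing over the disjoint intervals $(B^j,B^{j+1})$ with $j\ge1$ and $B^{j+1}\le k$ gives $\Omega(\log^2k)$ restarts before $k$. \qed

\begin{thebibliography}{99}\small

\bibitem[Chen et~al.(2022)]{CSY}
S.~Chen, B.~Shi, and Y.-X.~Yuan. Gradient norm minimization of Nesterov acceleration: $o(1/k^3)$. arXiv:2209.08862, 2022.

\bibitem[Diakonikolas and Wang(2022)]{DW}
J.~Diakonikolas and P.~Wang. Potential function-based framework for minimizing gradients in convex and min-max optimization. \emph{SIAM J. Optim.}, 32(3):1668--1697, 2022.

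\bibitem[Du(2026)]{Du}
Y.~Du. When a relaxed PEP is exact: The sharp queried-gradient rate of Nesterov's fast gradient method. arXiv:2608.26719, 2026.

\bibitem[Grimmer et~al.(2026)]{GJP}
B.~Grimmer, S.~Jo, and C.~Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671, 2026.

\bibitem[Jung et~al.(2026)]{JCY}
M.~Jung, H.~Cho, and C.~Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032, 2026.

\bibitem[Kim and Fessler(2018)]{KF18}
D.~Kim and J.~A. Fessler. Generalizing the optimized gradient method for smooth convex minimization. \emph{SIAM J. Optim.}, 28(2):1920--1950, 2018.

\bibitem[Kim and Fessler(2021)]{KF21}
D.~Kim and J.~A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. \emph{J. Optim. Theory Appl.}, 188(1):192--219, 2021.

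\bibitem[Kim et~al.(2026)]{KRD}
H.~Kim, E.~K. Ryu, and S.~Das~Gupta. A domain-specific harness for end-to-end automation of optimization research. arXiv:2608.07407, 2026.

\bibitem[Lan et~al.(2026)]{LOZ}
G.~Lan, Y.~Ouyang, and Z.~Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. \emph{Math. Program.}, 2026.

\bibitem[Lee et~al.(2021)]{LPR}
J.~Lee, C.~Park, and E.~K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. In \emph{NeurIPS}, 2021.

\bibitem[Ma and Chen(2026)]{MC}
J.~Ma and Y.~Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

\bibitem[Ma and Zhang(2026)]{MZ}
J.~Ma and J.~Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.

\bibitem[Maskan et~al.(2023)]{MZY}
H.~Maskan, K.~C. Zygalakis, and A.~Yurtsever. A variational perspective on high-resolution ODEs. In \emph{NeurIPS}, 2023.

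\bibitem[Moreau(1965)]{Mor}
J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem[Nemirovsky(1992)]{Nem92}
A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8(2):153--175, 1992.

\bibitem[Nesterov(1983)]{N83}
Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27(2):372--376, 1983.

\bibitem[Nesterov(2004)]{N04}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Nesterov(2012)]{N12}
Y.~Nesterov. How to make the gradients small. \emph{Optima}, 88:10--11, 2012.

\bibitem[Nesterov et~al.(2021)]{NGGD}
Y.~Nesterov, A.~Gasnikov, S.~Guminov, and P.~Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. \emph{Optim. Methods Softw.}, 36(4):773--810, 2021.

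\bibitem[O'Donoghue and Cand\`es(2015)]{OC}
B.~O'Donoghue and E.~Cand\`es. Adaptive restart for accelerated gradient schemes. \emph{Found. Comput. Math.}, 15:715--732, 2015.

\bibitem[Roulet and d'Aspremont(2020)]{RA}
V.~Roulet and A.~d'Aspremont. Sharpness, restart, and acceleration. \emph{SIAM J. Optim.}, 30(1):262--289, 2020.

\bibitem[Shi et~al.(2022)]{SDJS}
B.~Shi, S.~S. Du, M.~I. Jordan, and W.~J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. \emph{Math. Program.}, 195:79--148, 2022.

\bibitem[Su et~al.(2016)]{SBC}
W.~Su, S.~Boyd, and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. \emph{J. Mach. Learn. Res.}, 17(153):1--43, 2016.

\bibitem[Suh et~al.(2022)]{SRR}
J.~J. Suh, G.~Roh, and E.~K. Ryu. Continuous-time analysis of accelerated gradient methods via conservation laws in dilated coordinate systems. In \emph{ICML}, 2022.

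\bibitem[Taylor et~al.(2017)]{THG}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161:307--345, 2017.

\bibitem[Vernimmen and Glineur(2026)]{VG}
P.~Vernimmen and F.~Glineur. Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710, 2026.

\end{thebibliography}
\end{document}
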